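\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\IQC}{IQC}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Exponential Convergence from One Integral Quadratic\\
Constraint and a Local Stability Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Boczar, Lessard, and Recht uses an integral quadratic constraint (IQC) to certify a decay rate $\rho$ for a discrete-time feedback loop. The plant must already decay at that rate, and both the IQC and well-posedness must hold along a homotopy from zero to the nonlinearity. We show that for continuous causal nonlinearities with a bounded linearization at the origin, in a fading-memory sense, one IQC and a stability test on the linearized loop suffice. Existence of solutions becomes a conclusion, and the new conditions are necessary as well as sufficient for finite exponentially weighted gain. A second exact test covers well-posed loops with bounded discontinuous nonlinearities and an exponential growth bound. As an application, we characterize the rates that a scalar strictly proper plant achieves uniformly over projections onto closed convex sets containing the origin, in all dimensions. For saturation, the improvement over the earlier theorem can be arbitrarily large, whichever multiplier is used in that theorem.
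\end{abstract}

\section{Introduction}\label{sec:intro}

An integral quadratic constraint (IQC) describes a nonlinearity through its action on signals of finite energy. It says nothing directly about a diverging trajectory, so a stability proof needs a second ingredient. In the theory of Megretski and Rantzer~\cite{MR}, that ingredient is a homotopy. The nonlinearity $\Delta$ is replaced by $\tau\Delta$, and the IQC and well-posedness are assumed for all $\tau\in[0,1]$.

Boczar, Lessard, and Recht~\cite{BLR} introduced exponentially weighted constraints, called $\rho$-IQCs, and used the same homotopy to certify a decay rate $\rho$. For rates, the homotopy has a price. What is certified is the rate of the \emph{slowest} loop on the path, and that loop may be much slower than the one of interest.

In this paper, we remove the homotopy hypothesis for continuous causal nonlinearities that have a first-order approximation at the origin in a fading-memory norm. If the approximate loop is well-posed and has finite $\rho$-weighted gain, then one $\rho$-IQC for $\Delta$ itself and the usual frequency-domain inequality (FDI) give the rate $\rho$ globally (Theorem~\ref{thm:main}). The plant may be unstable and the multiplier need not satisfy any sign condition. We assume neither well-posedness of the nonlinear loop nor a gain bound on $\Delta$. When the approximation is linear and bounded, the conditions are also necessary for finite weighted gain (Theorem~\ref{thm:converse}).

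Continuity cannot be dropped from this result. For well-posed loops with a bounded, possibly discontinuous $\Delta$ and a crude exponential growth bound, we give a different necessary and sufficient test, which uses IQCs on a range of circles (Theorem~\ref{thm:radial}).

The improvement is quantitative as well. Given any $0<\rho<r<1$, we construct a saturated loop for which our theorem certifies the rate $\rho$, while the theorem of~\cite{BLR} cannot certify the rate $r$ with any multiplier, even after subtracting a stable linear system from the saturation (Proposition~\ref{prop:gap}).

\paragraph{A special case.}
Suppose the unforced loop is a recursion $x_{k+1}=g(x_k)$, with $g$ continuous, $g(0)=0$, and $g$ differentiable at $0$. A $\rho$-IQC and the FDI give the conditional statement
\begin{equation}\label{eq:special}
\sum_{k=0}^\infty \rho^{-2k}|x_k|^2<\infty
\quad\Longrightarrow\quad
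\sum_{k=0}^\infty \rho^{-2k}|x_k|^2\le\gamma^2|x_0|^2 .
\end{equation}
Consider the set of initial states for which the sum is finite. It is closed, because the bound in~\eqref{eq:special} passes to limits. If $g'(0)$ has spectral radius less than $\rho<1$, it is also open, because it is the domain of attraction of the origin. It is therefore the whole space.

This argument needs trajectories that exist, are unique, and depend continuously on the data. A general loop is implicit and may have many solutions. We rely instead on a compactness property. A bounded set in the weighted signal space consists of signals that tend to zero uniformly, so $\Delta$ is a \emph{compact} perturbation of its approximation at the origin. Degree theory then shows that every finite piece of a trajectory has a decaying continuation, and the IQC applies to that continuation.

Section~\ref{sec:prelim} fixes notation and recalls the theorem of~\cite{BLR}. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:comp} gives the associated linear matrix inequality (LMI). Section~\ref{sec:ex} constructs $\rho$-IQCs and compares the old and new theorems. Section~\ref{sec:conc} concludes, and the longer proofs are in the appendix.

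\paragraph{Related work.}
The theorem of~\cite{BLR} was expanded in~\cite{BLPR}, and a continuous-time treatment appears in~\cite{HS}. The closest later result we know is that of Su, Zhao, and Khong~\cite{SZK}, which builds on~\cite{Khong} and allows unstable components. It requires a gap-continuous path of well-posed loops from a linear system to $\Delta$, with the IQC holding along the path. Freeman~\cite{Freeman22} weakens well-posedness along such paths, and Chaffey et al.~\cite{Chaffey} dispense with it under incremental constraints. These results all retain the path.

The homotopy hypothesis can be omitted for positive-negative multipliers~\cite{Seiler,CS}, but for those multipliers the IQC for $\tau\Delta$ follows from the IQC for $\Delta$. Dissipation arguments~\cite{LRP,SV} need no path. They assume a finite-horizon (``hard'') IQC, possibly with a terminal cost, and a positivity condition on the storage function. Our constraint is the infinite-horizon, non-incremental one of~\cite{BLR}.

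Supplementing a frequency condition by a linear stability test is an old theme of absolute stability theory; see~\cite{YLG}. Our approximation hypothesis is in the spirit of the fading memory of Boyd and Chua~\cite{BC}, and the fixed point principle we use is that of Leray and Schauder~\cite{Deimling}. A separate line of work enlarges the Zames--Falb class of $\rho$-IQCs~\cite{Freeman18,ZSC,MSE}. Those multipliers can be used in our theorems.

\section{Notation and preliminaries}\label{sec:prelim}

Signals are real vector sequences $w=(w_0,w_1,\dots)$, taken to be zero at negative times, and $|\cdot|$ is the Euclidean norm. The truncation $P_T$ sets all entries after time $T$ to zero, so $P_{-1}=0$. For $\rho>0$, let
\[
\norm{w}_\rho^2:=\sum_{k=0}^\infty\rho^{-2k}|w_k|^2,
\qquad
\norm{w}_{\rho,T}:=\norm{P_Tw}_\rho ,
\]
and let $\ell_2^\rho$ be the space on which $\norm{\cdot}_\rho$ is finite. We write $\hat w(z):=\sum_k w_kz^{-k}$. By Parseval's identity, $\norm{w}_\rho^2$ is the mean of $|\hat w|^2$ over the circle $|z|=\rho$. If $r\ge\rho$ and $q=\rho^2/r^2$, then
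\begin{equation}\label{eq:abel}
\norm{w}_{r,T}^2=q^T\norm{w}_{\rho,T}^2+(1-q)\sum_{k=0}^{T-1}q^k\norm{w}_{\rho,k}^2 .
\end{equation}
Thus a gain bound that holds on every horizon with weight $\rho$ also holds with any weight $r\ge\rho$. The set $\RH$ consists of the proper real rational matrices with all poles in $|z|<1$.

Operators are defined on all signals. An operator $\Delta$ is \emph{causal} if $\Delta(y)_k$ is a function of $(y_0,\dots,y_k)$, and a causal operator is \emph{continuous} if each of these functions is continuous. It is \emph{bounded on $\ell_2^\rho$} if $\norm{\Delta(y)}_\rho\le\beta\norm{y}_\rho$ for some $\beta$ and all $y\in\ell_2^\rho$.

Throughout, $G$ is a linear time-invariant (LTI) plant with minimal realization $(A,B,C,D)$. Its loop with a causal operator $\Delta$ is
\begin{equation}\label{eq:loop}
x_k=Ax_{k-1}+Bu_{k-1}+e_k,\qquad
y_k=Cx_k+Du_k+f_k,\qquad
u=\Delta(y).
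\end{equation}
The initial state is $x_0=e_0$. Put $w:=(x,y)$ and $d:=(e,f)$. Solving~\eqref{eq:loop} for the inputs defines a causal map $d=F_\Delta(w)$. The loop is \emph{well-posed} if $F_\Delta$ is bijective and has a causal inverse.

\begin{defn}[$\rho$-stability]
The loop is \emph{$\rho$-stable with gain $\gamma$} if, for every signal $w=(x,y)$ and every $T$,
\begin{equation}\label{eq:stable}
\norm{(w,\Delta(y))}_{\rho,T}\le\gamma\,\norm{F_\Delta(w)}_{\rho,T}.
\end{equation}
\end{defn}

This definition constrains every solution, whether or not solutions are unique. When $e_0=x_0$ is the only nonzero input, it gives $|x_k|\le\gamma\rho^k|x_0|$. For $\rho<1$, this is exponential stability with rate $\rho$, and~\eqref{eq:abel} gives finite $\ell_2$ gain as well.

\begin{defn}[$\rho$-IQC \cite{BLR}]
Let $\Pi$ be a bounded measurable Hermitian-valued function on $|z|=\rho$. We write $\Delta\in\IQC(\Pi,\rho)$ if, for each $y\in\ell_2^\rho$, the signal $u=\Delta(y)$ lies in $\ell_2^\rho$ and
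\begin{equation}\label{eq:iqc}
\frac1{2\pi}\int_0^{2\pi}
\bmat{\hat y(z)\\ \hat u(z)}^*\Pi(z)\bmat{\hat y(z)\\ \hat u(z)}d\theta\ge0,
\qquad z=\rho e^{i\theta}.
\end{equation}
\end{defn}

The result we improve is the main theorem of~\cite{BLR}, stated here in the form of~\cite[Thm.~8]{BLPR}.

\begin{thm}[Boczar, Lessard, and Recht]\label{thm:old}
Let $\rho\in(0,1)$, let $G(\rho z)\in\RH$, and let $\Delta$ be causal and bounded on both $\ell_2$ and $\ell_2^\rho$. Assume:
\begin{enumerate}[i)]
\item the loop of $G$ and $\tau\Delta$ is well-posed for all $\tau\in[0,1]$;
\item $\tau\Delta\in\IQC(\Pi,\rho)$ for all $\tau\in[0,1]$;
\item for some $\epsilon>0$, we have $\bmat{G(z)\\ I}^*\Pi(z)\bmat{G(z)\\ I}\preceq-\epsilon I$ on $|z|=\rho$.
\end{enumerate}
Then the loop of $G$ and $\Delta$ is exponentially stable with rate $\rho$.
\end{thm}

Its proof establishes a finite gain on $\ell_2^\rho$. Since $A$ has spectral radius less than $\rho$ and solutions depend causally on the inputs, that gain bound amounts to $\rho$-stability. The hypotheses pass from $\Delta$ to $\tau\Delta$, so they force every loop on the path to be $\rho$-stable.

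\section{Frequency-domain condition}\label{sec:main}

We first determine what a single $\rho$-IQC gives on its own. With $\zeta:=(x,y,u)$, the linear equations in~\eqref{eq:loop} read $\hat d=E\hat\zeta$, where
\[
E(z):=\bmat{I-z^{-1}A&0&-z^{-1}B\\ -C&I&-D}.
\]
By controllability, $E(z)$ has full row rank for $z\ne0$. Let $\nu_\rho>0$ be the minimum over $|z|=\rho$ of its smallest singular value. We use the following FDI, in which the vectors are complex:
\begin{equation}\label{eq:fdi}
\bmat{\eta\\ \upsilon}^*\Pi(z)\bmat{\eta\\ \upsilon}\le-\epsilon\,|(\xi,\eta,\upsilon)|^2
\qquad\text{for all }|z|=\rho\text{ and }(\xi,\eta,\upsilon)\in\ker E(z).
\end{equation}
If $G$ has no pole on the circle, this is condition iii) of Theorem~\ref{thm:old}, up to the value of $\epsilon$. By scaling, we may always arrange that $\norm{\Pi(z)}\le1$.

\begin{defn}
A \emph{$\rho$-certificate with margin $\epsilon>0$} is a multiplier $\Pi$ such that $\norm{\Pi(z)}\le1$, $\Delta\in\IQC(\Pi,\rho)$, and~\eqref{eq:fdi} holds.
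\end{defn}

The next estimate is the standard first step of the IQC argument~\cite{MR}.

\begin{prop}\label{prop:soft}
Let $\rho>0$ and suppose there is a $\rho$-certificate with margin $\epsilon$. Then
\begin{equation}\label{eq:soft}
\norm{(w,\Delta(y))}_\rho\le\frac{3}{\epsilon\nu_\rho}\norm{F_\Delta(w)}_\rho
\qquad\text{for all }w=(x,y)\in\ell_2^\rho .
\end{equation}
\end{prop}

\begin{proof}
On the circle, write $\hat\zeta(z)=a+b$, with $a\in\ker E(z)$ and $b$ orthogonal to that kernel. Then $|b|\le|\hat d(z)|/\nu_\rho$. The normalization of $\Pi$ forces $\epsilon\le1$, so the integrand in~\eqref{eq:iqc} is at most
\[
-\epsilon|a|^2+2|a||b|+|b|^2
\le-\frac\epsilon2|\hat\zeta|^2+\Bigl(\frac2\epsilon+1+\frac\epsilon2\Bigr)|b|^2
\le-\frac\epsilon2|\hat\zeta|^2+\frac{7}{2\epsilon\nu_\rho^2}|\hat d|^2 .
\]
Integrating gives~\eqref{eq:soft}.
\end{proof}

The bound~\eqref{eq:soft} concerns only signals already known to decay. To reach the other signals, we use the behavior of $\Delta$ near the origin.

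\begin{defn}[Tangency]\label{def:tan}
Fix $\rho\in(0,1)$. The operator $\Delta$ is \emph{tangent} to $\Delta_0$ if there is $\sigma\in(0,\rho)$ with the following property. For each $\alpha>0$ there is $\delta>0$ such that, for all $y$ and $k$,
\[
m_k(y)\le\delta\ \Longrightarrow\ |\Delta(y)_k-\Delta_0(y)_k|\le\alpha\,m_k(y),
\qquad\text{where }m_k(y)^2:=\sum_{j=0}^k\sigma^{2(k-j)}|y_j|^2 .
\]
\end{defn}

For example, let $\Delta(y)_k=\phi(y_k,\dots,y_{k-\ell})$, where $\phi(0)=0$ and $\phi$ is differentiable at $0$. Then $\Delta$ is tangent to its linearization. The definition also allows infinite memory and time variation, and $\Delta_0$ need not be linear.

\begin{lem}\label{lem:compact}
Let $\rho\in(0,1)$, and let $\Delta$ and $\Delta_0$ be causal, continuous, and tangent. Then $N:=\Delta-\Delta_0$ maps $\ell_2^\rho$ into $\ell_2^\rho$, and:
\begin{enumerate}[(a)]
\item $N(0)=0$ and $\norm{N(y)}_\rho=o(\norm{y}_\rho)$ as $\norm{y}_\rho\to0$;
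\item if $y^j$ is a bounded sequence in $\ell_2^\rho$ converging entrywise to $y$, then $\norm{N(y^j)-N(y)}_\rho\to0$;
\item $N$ maps bounded sets to relatively compact sets.
\end{enumerate}
\end{lem}

\begin{proof}
We have $m_k(y)\le\rho^k\norm{y}_\rho$ and $\sum_k\rho^{-2k}m_k(y)^2=\norm{y}_\rho^2/(1-\sigma^2/\rho^2)$. Take $\alpha$ and $\delta$ as in Definition~\ref{def:tan}. Whenever $\rho^T\norm{y}_\rho\le\delta$,
\begin{equation}\label{eq:tail}
\sum_{k\ge T}\rho^{-2k}|N(y)_k|^2\le\frac{\alpha^2\norm{y}_\rho^2}{1-\sigma^2/\rho^2}.
\end{equation}
Thus $N(y)\in\ell_2^\rho$, and the choice $T=0$ gives (a). Since $\rho<1$, \eqref{eq:tail} makes the tails of $N(y)$ uniformly small on bounded sets. The finitely many remaining entries are continuous functions, which gives (b). A bounded sequence has an entrywise convergent subsequence, whose limit lies in $\ell_2^\rho$ by Fatou's lemma. Hence (b) implies (c).
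\end{proof}

The central step is that an arbitrary past can be continued by a decaying solution.

\begin{prop}[Continuation]\label{prop:ext}
In the setting of Lemma~\ref{lem:compact}, suppose that the loop of $G$ and $\Delta_0$ is well-posed and $\rho$-stable, and that $\Delta$ satisfies~\eqref{eq:soft}. Let $T\ge-1$, let $\bar w$ be any signal, and let $d\in\ell_2^\rho$. Then there is $w\in\ell_2^\rho$ such that
\[
P_Tw=P_T\bar w
\qquad\text{and}\qquad
F_\Delta(w)_k=d_k\quad\text{for all }k>T.
\]
\end{prop}

\begin{proof}
We treat $N(y)$ as an unknown input to the loop of $G$ and $\Delta_0$. This gives a fixed point equation that is compact by Lemma~\ref{lem:compact} and whose solutions are bounded by~\eqref{eq:soft}. Appendix~\ref{app:ext} gives the full argument.
\end{proof}

\begin{thm}[Exponential stability]\label{thm:main}
Let $\rho\in(0,1)$, let $\Delta$ be causal and continuous, and let $\norm{\Pi(z)}\le1$. Assume:
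\begin{enumerate}[i)]
\item $\Delta$ is tangent to a continuous causal $\Delta_0$ whose loop with $G$ is well-posed and $\rho$-stable;
\item $\Delta\in\IQC(\Pi,\rho)$;
\item the FDI~\eqref{eq:fdi} holds for some $\epsilon>0$.
\end{enumerate}
Then the loop of $G$ and $\Delta$ has a solution for every input and is $\rho$-stable with gain $\gamma=3/(\epsilon\nu_\rho)$. In particular, every unforced solution satisfies $|x_k|\le\gamma\rho^k|x_0|$.
\end{thm}

\begin{proof}
Proposition~\ref{prop:soft} gives~\eqref{eq:soft}, so Proposition~\ref{prop:ext} applies. Given $\bar w=(\bar x,\bar y)$ and $T$, use it with $d=0$. By causality, the continuation $w=(x,y)\in\ell_2^\rho$ satisfies $F_\Delta(w)=P_TF_\Delta(\bar w)$ and $P_T\Delta(y)=P_T\Delta(\bar y)$. Therefore
\[
\norm{(\bar w,\Delta(\bar y))}_{\rho,T}
\le\norm{(w,\Delta(y))}_\rho
\le\gamma\norm{F_\Delta(w)}_\rho
=\gamma\norm{F_\Delta(\bar w)}_{\rho,T},
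\]
which is~\eqref{eq:stable}.

Now let $d$ be any input. If $\bar w$ solves the loop equations up to time $T$, then Proposition~\ref{prop:ext} with input $P_{T+1}d$ extends it to time $T+1$ without changing its past. Induction from $T=-1$ produces a solution for all time.
\end{proof}

The gain $\gamma$ does not depend on $\Delta_0$, or on the size of the neighborhood in which $\Delta_0$ is accurate. The bound~\eqref{eq:stable} therefore also holds for entrywise limits of operators that satisfy the hypotheses with a common $\Pi$.

We turn to necessity. The following lemma uses the familiar idea of separating two graphs by the size of the residual in the plant equations.

\begin{lem}\label{lem:nec}
Suppose the loop of $G$ and a causal $\Delta$ is $\rho$-stable. Then there is $\epsilon>0$ such that an $r$-certificate with margin $\epsilon$ exists for every $r\ge\rho$ for which $\Delta$ maps $\ell_2^r$ into $\ell_2^r$.
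\end{lem}

\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

\begin{thm}[Necessity]\label{thm:converse}
Let $\rho\in(0,1)$. Let $\Delta$ be causal, continuous, and tangent to a linear causal $\Delta_0$ that is bounded on $\ell_2^\rho$. The following are equivalent.
\begin{enumerate}[(a)]
\item The loop of $G$ and $\Delta$ is $\rho$-stable.
\item The loop of $G$ and $\Delta_0$ is well-posed and $\rho$-stable, and the loop of $G$ and $\Delta$ has a $\rho$-certificate.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:main} shows that (b) implies (a). Assume (a). By tangency, $\Delta(ty)/t\to\Delta_0(y)$ entrywise as $t\downarrow0$. Apply~\eqref{eq:stable} to $tw$, divide by $t$, and take the limit. This shows that the loop with $\Delta_0$ is $\rho$-stable. On each finite horizon, $F_{\Delta_0}$ is then an injective square block lower triangular matrix, so that loop is well-posed. Finally, $\Delta$ maps $\ell_2^\rho$ into $\ell_2^\rho$ by Lemma~\ref{lem:compact}, and Lemma~\ref{lem:nec} supplies the certificate.
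\end{proof}

When $\Delta$ is discontinuous or has no useful approximation, the local test can be replaced by certificates on larger circles. These still concern only $\Delta$ itself.

\begin{thm}[Discontinuous nonlinearities]\label{thm:radial}
Let $\rho\in(0,1)$, let $\Delta$ be causal and bounded on $\ell_2^\rho$, and let its loop with $G$ be well-posed. Suppose that, for some $R\ge\rho$, the response $w$ to every finitely supported input lies in $\ell_2^R$. Then the loop is $\rho$-stable if and only if there is $\epsilon>0$ such that it has an $r$-certificate with margin $\epsilon$ for every $r\in[\rho,R]$.
\end{thm}

\begin{proof}
We show that the smallest $r\ge\rho$ for which a response lies in $\ell_2^r$ must be $\rho$ itself. See Appendix~\ref{app:radial}.
\end{proof}

The radius $R$ may exceed $1$. Every loop covered by Theorem~\ref{thm:old} satisfies the hypotheses of Theorem~\ref{thm:radial} and passes its test. If $D=0$, well-posedness and the existence of $R$ are automatic. Indeed, boundedness and causality give $|u_k|\le\beta\sum_{j\le k}|y_j|$, so $|w_k|\le c(|d_k|+\sum_{j<k}|w_j|)$ for a constant $c$, and any $R>1+c$ will do.

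\section{Computation}\label{sec:comp}

For a static nonlinearity, Theorem~\ref{thm:main} can be checked with the LMI of~\cite{BLR} and one eigenvalue computation. Let $\Pi=\Psi^*M\Psi$, where $M$ is real symmetric and $\Psi(\rho z)\in\RH$. Take a minimal realization of $\Psi$ with state $\psi$. Let $(\hat A,\hat B,\hat C,\hat D)$ be the series realization of $\Psi\left[\begin{smallmatrix}G\\ I\end{smallmatrix}\right]$ with state $(x,\psi)$.

\begin{cor}\label{cor:lmi}
Let $\rho\in(0,1)$ and $\Delta(y)_k=\phi(y_k)$, where $\phi$ is continuous, $\phi(0)=0$, and $\phi$ has derivative $J$ at $0$. Suppose $\Delta\in\IQC(\Pi,\rho)$, the matrix $I-DJ$ is invertible, and
\[
A_J:=A+BJ(I-DJ)^{-1}C
\]
has spectral radius less than $\rho$. If some $P=P^\tp$ satisfies
\begin{equation}\label{eq:lmi}
\bmat{\hat A^\tp P\hat A-\rho^2P&\hat A^\tp P\hat B\\ \hat B^\tp P\hat A&\hat B^\tp P\hat B}
+\bmat{\hat C&\hat D}^\tp M\bmat{\hat C&\hat D}\prec0,
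\end{equation}
then the loop has a solution for every input and is $\rho$-stable.
\end{cor}

\begin{proof}
Condition i) of Theorem~\ref{thm:main} holds with $\Delta_0=J$. Let $|z|=\rho$ and $(\xi,\eta,\upsilon)\in\ker E(z)$. Since $z$ is not a pole of $\Psi$, there is a vector $\psi$ such that $\chi=(\xi,\psi)$ satisfies $\hat A\chi+\hat B\upsilon=z\chi$. Evaluate~\eqref{eq:lmi} on $(\chi,\upsilon)$. The terms in $P$ cancel, and $\hat C\chi+\hat D\upsilon=\Psi(z)(\eta,\upsilon)$. As $\eta=C\xi+D\upsilon$, this gives~\eqref{eq:fdi} for some $\epsilon>0$ independent of $z$.
\end{proof}

There is no sign condition on $P$ or $M$ and no restriction on the eigenvalues of $A$. In the Lipschitz case, Theorem~\ref{thm:main} reaches the true rate.

\begin{cor}\label{cor:exact}
Let $D=0$ and $\Delta(y)_k=\phi(y_k)$, where $\phi$ is globally Lipschitz, $\phi(0)=0$, and $\phi$ is differentiable at $0$. If all unforced solutions satisfy $|x_k|\le c\rho_0^k|x_0|$ with $\rho_0<1$, then for every $\rho\in(\rho_0,1)$ the hypotheses of Theorem~\ref{thm:main} hold with $\Delta_0=\phi'(0)$ and some $\Pi$.
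\end{cor}

\begin{proof}
Choose $\ell$ with $c\rho_0^\ell\le\rho^\ell/2$. Compare a forced solution over $\ell$ steps with the unforced solution that starts from the same state. The Lipschitz property gives a constant $c_1$ such that
\[
|x_k|\le\tfrac12\rho^\ell|x_{k-\ell}|+c_1\sum_{j=k-\ell}^k|d_j|
\qquad\text{for all }k\ge0.
\]
Hence $\norm{x}_{\rho,T}\le\frac12\norm{x}_{\rho,T}+c_2\norm{d}_{\rho,T}$ with $c_2$ independent of $T$. Both $|y_k|$ and $|u_k|$ are bounded by a multiple of $|x_k|+|f_k|$, so the loop is $\rho$-stable. Now apply Theorem~\ref{thm:converse}.
\end{proof}

In this setting, any remaining conservatism comes from the family of multipliers that is searched. We do not claim that an exact multiplier can be found efficiently.

\section{Examples}\label{sec:ex}

We give two sources of $\rho$-IQCs and then compare Theorems~\ref{thm:old} and~\ref{thm:main}.

\subsection{Memoryless IQCs}

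For a bounded memoryless nonlinearity, any ordinary IQC with a continuous multiplier can be converted into a $\rho$-IQC. If $\Pi$ is continuous on the unit circle, let $\Pi^{\mathrm h}$ be its harmonic extension to the closed unit disk. In terms of the Fourier coefficients of $\Pi$, we have $\Pi^{\mathrm h}(\rho e^{i\theta})=\sum_j\rho^{|j|}\Pi_je^{ij\theta}$ for $\rho<1$.

\begin{prop}\label{prop:poisson}
Let $\Delta(y)_k=\phi_k(y_k)$ with $|\phi_k(y)|\le\beta|y|$. If $\Pi$ is continuous and $\Delta\in\IQC(\Pi,1)$, then $\Delta\in\IQC(\Pi^{\mathrm h},\rho)$ for all $\rho\in(0,1)$.
\end{prop}

\begin{proof}
Since $\Delta$ commutes with truncation, it suffices to treat finitely supported $y$ and pass to the limit in $\ell_2^\rho$. With $v=(y,\Delta(y))$, the integral~\eqref{eq:iqc} for $\Pi^{\mathrm h}$ equals
\[
\sum_{j,k\ge0}\rho^{-2\min(j,k)}v_j^\tp\Pi_{k-j}v_k
=\sum_{a\ge0}c_a\sum_{j,k\ge a}v_j^\tp\Pi_{k-j}v_k ,
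\]
where $c_0=1$ and $c_a=\rho^{-2a}(1-\rho^2)$ for $a\ge1$. The inner sum is the ordinary IQC for the input obtained by setting $y$ to zero before time $a$. It is therefore nonnegative.
\end{proof}

For Zames--Falb multipliers, this rule multiplies the causal coefficient $h_k$ by $\rho^{2k}$ and leaves the anticausal coefficients unchanged, in agreement with~\cite{BLR,Freeman18}. It also lets us remove the homotopy from the unweighted theorem for static nonlinearities that are differentiable at the origin.

\begin{cor}
Let $\phi$ be continuous, with $|\phi(y)|\le\beta|y|$ and derivative $J$ at $0$. Suppose that $I-DJ$ is invertible, $A_J$ has spectral radius less than $1$, and the loop of $G$ and $\phi$ has a continuous $1$-certificate $\Pi$. Then the loop has a solution for every input and is $\rho$-stable for some $\rho<1$.
\end{cor}

\begin{proof}
Both $\Pi^{\mathrm h}$ and $E$ are continuous up to the unit circle. By compactness, $\Pi^{\mathrm h}$ satisfies~\eqref{eq:fdi} with half the original margin when $\rho$ is close to $1$. Choose such a $\rho$ above the spectral radius of $A_J$, and apply Proposition~\ref{prop:poisson} and Theorem~\ref{thm:main}.
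\end{proof}

\subsection{Zames--Falb IQCs for projections}

Let $K\subseteq\R^p$ be closed and convex with $0\in K$, and let $u_k=\proj_K(y_k)$ be the Euclidean projection. The case $K=[-1,1]$ is the saturation $\sat$. Let $H(z)=\sum_{j\in\mathbb Z}h_jz^{-j}$ have finitely many nonzero coefficients, with
\begin{equation}\label{eq:h}
h_j\ge0\qquad\text{and}\qquad\sum_jh_j\le1 .
\end{equation}
Then $\sum_jh_ju_{k-j}\in K$, so the variational inequality for projections gives
\[
(y_k-u_k)^\tp\Bigl(u_k-\sum_jh_ju_{k-j}\Bigr)\ge0\qquad\text{for every }k.
\]
Multiplying by $\rho^{-2k}$ and summing shows that $\proj_K\in\IQC(\Pi_H\otimes I_p,\rho)$ for every $\rho$, where
\begin{equation}\label{eq:piH}
\Pi_H:=\bmat{0&1-H\\ 1-H^*&-(2-H-H^*)}.
\end{equation}
If $K=-K$, the same holds for real coefficients with $\sum_j|h_j|\le1$.

The multipliers of~\cite{BLR,Freeman18,MSE} for general slope-restricted maps must also satisfy $\sum_j\rho^{-2j}h_j\le1$. Without that restriction, the $\rho$-IQC~\eqref{eq:piH} may fail for $\tau\proj_K$, and then Theorem~\ref{thm:old} cannot use it. For causal $H$, it could be used in a dissipation inequality as in~\cite{LRP}. Theorem~\ref{thm:main} accepts every two-sided $H$, and the resulting frequency-domain test is exact.

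\begin{thm}[Projections]\label{thm:proj}
Let $G$ be scalar and strictly proper, and let $\rho\in(0,1)$. The following are equivalent.
\begin{enumerate}[(a)]
\item There is $\gamma$ such that the loop of $G\otimes I_p$ and $\proj_K$ is $\rho$-stable with gain $\gamma$, for every $p$ and every closed convex $K\subseteq\R^p$ containing $0$.
\item Both $A$ and $A+BC$ have spectral radius less than $\rho$, and some $H$ as in~\eqref{eq:h} satisfies
\begin{equation}\label{eq:projfdi}
\re\frac{1-H(z)}{1-G(z)}>0\qquad\text{for all }|z|=\rho .
\end{equation}
\end{enumerate}
The equivalence also holds if (a) is restricted to sets with $K=-K$ and~\eqref{eq:h} is replaced by $\sum_j|h_j|\le1$.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} with $\Delta_0=I$ and an approximation of $K$. For necessity, we build a slow trajectory from a separating measure. See Appendix~\ref{app:proj}.
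\end{proof}

\subsection{Comparison of the theorems}

\paragraph{An arbitrarily large gap.}
A common way to extend the reach of Theorem~\ref{thm:old} is to apply it to $G/(1-G\Lambda)$ and $\Delta-\Lambda$, where $\Lambda$ is an LTI system with $\Lambda(rz)\in\RH$. Suppose $G(rz)\in\RH$. If the transformed loop satisfies the hypotheses of that theorem at rate $r$, then undoing the transformation shows that the loops of $G$ with
\begin{equation}\label{eq:segment}
\Delta_\tau:=(1-\tau)\Lambda+\tau\Delta,\qquad\tau\in[0,1],
\end{equation}
are all $r$-stable. The choice $\Lambda=0$ is the direct application of the theorem.

\begin{prop}\label{prop:gap}
Let $0<\rho<r<1$ and $\Delta=\sat$. There is a scalar strictly proper plant $G$ with finite impulse response such that:
\begin{enumerate}[(a)]
\item the hypotheses of Theorem~\ref{thm:main} hold at rate $\rho$, with a positive multiple of~\eqref{eq:piH};
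\item for every $\Lambda$ with $\Lambda(rz)\in\RH$, some loop on the path~\eqref{eq:segment} is not $r$-stable.
\end{enumerate}
\end{prop}

\begin{proof}
Choose an integer $\ell$ with $r^\ell<1/(4\pi)$, and then an integer $\kappa$ with $0<a:=1/(2\kappa)<\rho^\ell$. Note that $\kappa\ge7$. Let
\[
G(z):=1-(1-az^{-\ell})^\kappa .
\]
Its poles are at $0$, and the zeros of $1-G$ have modulus $a^{1/\ell}<\rho$. Thus condition i) of Theorem~\ref{thm:main} holds with the identity as approximation. The absolute values of the coefficients of $G$ sum to $(1+a)^\kappa-1\le e^{1/2}-1<1$, so we may take $H=G$ in~\eqref{eq:piH}. On $\ker E(z)$, the quadratic form of $\Pi_H$ is then $-2|1-G(z)|^2|\upsilon|^2$. This proves (a).

For (b), suppose all loops on the path are $r$-stable. Apply~\eqref{eq:stable} to $tw$, divide by $t$, and let $t\to\infty$ or $t\downarrow0$. We find that the linear loops of $G$ with $(1-\tau)\Lambda$ and with $(1-\tau)\Lambda+\tau$ are $r$-stable for all $\tau$. Together these operators form a piecewise linear path $\Lambda_s$, $s\in[0,1]$, from $\Lambda_0=0$ through $\Lambda$ to $\Lambda_1=1$.

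Put $U_s:=1-G\Lambda_s$ and $\Omega:=\{|z|>r\}\cup\{\infty\}$. Each $U_s$ is analytic on $\Omega$. It has no zero there, because $1/U_s$ is the transfer function from $f$ to $y$ in an $r$-stable loop. Choose $z_0$ with $1-az_0^{-\ell}=e^{2\pi i/\kappa}$. Then $G(z_0)=0$, and $z_0\in\Omega$ since
\[
|z_0|^\ell=\frac{a}{2\sin(\pi/\kappa)}\ge\frac1{4\pi}>r^\ell .
\]
As $U_s(\infty)=U_s(z_0)=1$, the change in $\log U_s$ along the ray from $\infty$ to $z_0$ lies in $2\pi i\mathbb Z$. It depends continuously on $s$, so it is constant. For $s=0$ it is $0$. For $s=1$, the bound $|az^{-\ell}|<1$ on $\Omega$ gives $\log U_1=\kappa\operatorname{Log}(1-az^{-\ell})$ with the principal logarithm, and the change is $2\pi i$. This is a contradiction.
\end{proof}

The plant was chosen so that its fast decay is easy to verify, and one can also see that decay directly. The substance of the proposition is part (b), which does not depend on the multiplier. It concerns the paths~\eqref{eq:segment}; we make no claim here about arbitrary gap-continuous paths.

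\paragraph{Two hypotheses that cannot be dropped.}
Let $G(z)=1/z$, $\rho\in(0,1)$, and $t\in\{0,1\}$. Define $\phi(y)=4y$ for $|y|>t$ and $\phi(y)=0$ otherwise. For $y\in\ell_2^\rho$, put $u_k=\phi(y_k)$ and $f_k=y_k-u_{k-1}$. If $u_k\ne0$, then $|u_k|>4t$, and either $|y_{k+1}|\le t$ or $|y_{k+1}|=|u_{k+1}|/4$. In all cases,
\[
|u_k|\le|f_{k+1}|+\tfrac14\bigl(|u_k|+|u_{k+1}|\bigr).
\]
The left shift has norm at most $1$ on $\ell_2^\rho$, so $\norm{u}_\rho\le2\norm{f}_\rho$. After scaling, the form $4|\eta-\upsilon/z|^2-|\upsilon|^2$ is thus a $\rho$-certificate. Yet $y_k=2\cdot4^k$ is an unforced solution.

For $t=0$, only condition i) of Theorem~\ref{thm:main} fails. For $t=1$, that condition holds with $\Delta_0=0$, and only continuity fails.

\section{Conclusion}\label{sec:conc}

For continuous causal nonlinearities that are tangent to a bounded linear operator, finite $\rho$-weighted gain is equivalent to two conditions: a separating $\rho$-IQC, and well-posedness and $\rho$-stability of the linearized loop. This allows the use of constraints that fail for scaled copies of the nonlinearity, and such constraints can give much better rates. Our compactness argument uses the fact that signals on a finite horizon form a finite-dimensional space. A continuous-time version would need another source of compactness, such as smoothing by a strictly proper plant, and we leave it open.

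\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:ext}}\label{app:ext}

We use the Leray--Schauder principle in the following form. Let $X$ be a Banach space, and let $\Phi:[0,1]\times X\to X$ be continuous and map bounded sets to relatively compact sets. Suppose that
\begin{enumerate}[(1)]
\item the solutions of $v=\Phi(\lambda,v)$ are bounded uniformly in $\lambda$;
\item $0$ is the only fixed point of $\Phi(0,\cdot)$, and $\norm{\Phi(0,v)}=o(\norm v)$ as $v\to0$.
\end{enumerate}
Then $\Phi(1,\cdot)$ has a fixed point. This follows from the basic properties of the degree~\cite[\S8]{Deimling}. On a small sphere, $\norm{\Phi(0,v)}<\norm v$, so $I-\Phi(0,\cdot)$ has degree $1$ on the enclosed ball. By excision, it has degree $1$ on an open ball containing all the solutions in (1). By homotopy invariance, so does $I-\Phi(1,\cdot)$.

Write $F=F_\Delta$, $F_0=F_{\Delta_0}$, and $Q=F_0-F$. Explicitly,
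\[
Q(w)_k=\bigl(BN(y)_{k-1},\,DN(y)_k\bigr),
\]
so $Q$ inherits properties (a)--(c) of Lemma~\ref{lem:compact}. By assumption, $F_0^{-1}$ is causal and
\begin{equation}\label{eq:inv}
\norm{F_0^{-1}(g)}_{\rho,k}\le\gamma_0\norm{g}_{\rho,k}
\qquad\text{for all }g\text{ and }k.
\end{equation}
In particular $F_0(0)=0$, and hence $F(0)=0$.

The causal operator $F_0^{-1}$ is continuous. Indeed, on a fixed finite horizon $F_0$ is a continuous bijection of a finite-dimensional space. If $g^j\to g$ in that space, the preimages are bounded by~\eqref{eq:inv}, and each of their cluster points is the unique preimage of $g$.

For $\lambda\in[0,1]$ and $v\in\ell_2^\rho$, define
\[
W(\lambda,v):=F_0^{-1}\bigl(P_TF_0(\lambda\bar w)+(I-P_T)(\lambda d+v)\bigr),
\qquad
\Phi(\lambda,v):=Q(W(\lambda,v)).
\]
Causality of $F_0^{-1}$ gives
\begin{equation}\label{eq:prefix}
P_TW(\lambda,v)=\lambda P_T\bar w .
\end{equation}
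By~\eqref{eq:inv} and continuity of $F_0$, the map $W$ sends bounded sets to bounded subsets of $\ell_2^\rho$. It also sends convergent sequences to entrywise convergent sequences. Properties (b) and (c) of $Q$ now show that $\Phi$ is continuous and maps bounded sets to relatively compact sets.

Suppose $v=\Phi(\lambda,v)$, and let $w=W(\lambda,v)\in\ell_2^\rho$. For $k>T$,
\[
F(w)_k=F_0(w)_k-Q(w)_k=(\lambda d_k+v_k)-v_k=\lambda d_k .
\]
Together with~\eqref{eq:prefix}, this gives
\begin{equation}\label{eq:resid}
F(w)=P_TF(\lambda\bar w)+\lambda(I-P_T)d .
\end{equation}
By continuity of $F$, the right-hand side is bounded in $\ell_2^\rho$ uniformly in $\lambda$. Hence~\eqref{eq:soft} bounds $w$, and property (c) bounds $v=Q(w)$. This verifies (1).

When $\lambda=0$, equation~\eqref{eq:resid} reads $F(w)=0$. Then~\eqref{eq:soft} forces $w=0$, so $v=Q(0)=0$. Also $\norm{W(0,v)}_\rho\le\gamma_0\norm v_\rho$ for all $v$, so property (a) gives $\Phi(0,0)=0$ and $\norm{\Phi(0,v)}_\rho=o(\norm v_\rho)$. This verifies (2).

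Let $v$ be a fixed point of $\Phi(1,\cdot)$. By~\eqref{eq:prefix} and~\eqref{eq:resid}, $w=W(1,v)$ is the required signal. \qed

\subsection{Proof of Lemma~\ref{lem:nec}}\label{app:nec}

Let $\gamma$ be the gain of the loop. We use a deadbeat observer, as in the appendix of~\cite{BLR}. By observability, there is $L$ such that $A+LC$ is nilpotent. Define
\[
X(z):=(zI-A-LC)^{-1}\bmat{-L&B+LD},
\qquad
Y(z):=\bmat{I&-D}-CX(z).
\]
Both are polynomials in $z^{-1}$, so they are bounded on $|z|\ge\rho$.

Let $r\ge\rho$, $y\in\ell_2^r$, and $u=\Delta(y)\in\ell_2^r$. Define signals $x$ and $f$ by $\hat x=X(\hat y,\hat u)$ and $\hat f=Y(\hat y,\hat u)$. They satisfy~\eqref{eq:loop} with $e_k=-Lf_{k-1}$. By~\eqref{eq:abel}, the loop is $r$-stable with gain $\gamma$, and therefore
\[
\norm{(y,u)}_r^2\le c\norm f_r^2,
\qquad c:=\gamma^2\bigl(1+\norm L^2/\rho^2\bigr).
\]
This says that $\Delta\in\IQC(\Pi,r)$ for $\Pi(z):=c\,Y(z)^*Y(z)-I$.

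If $(\xi,\eta,\upsilon)\in\ker E(z)$, then $z\xi=(A+LC)\xi-L\eta+(B+LD)\upsilon$. Hence $\xi=X(z)(\eta,\upsilon)$ and $Y(z)(\eta,\upsilon)=0$. The quadratic form of $\Pi$ at this point is
\[
-|(\eta,\upsilon)|^2\le-\frac{|(\xi,\eta,\upsilon)|^2}{1+\norm{X(z)}^2}.
\]
Dividing $\Pi$ by $\sup_{|z|\ge\rho}\norm{\Pi(z)}$ gives certificates whose margin does not depend on $r$. \qed

\subsection{Proof of Theorem~\ref{thm:radial}}\label{app:radial}

By causality and~\eqref{eq:abel}, $\Delta$ is bounded on $\ell_2^r$ for all $r\ge\rho$. Necessity thus follows from Lemma~\ref{lem:nec}.

For sufficiency, write $F=F_\Delta$ and let $\beta$ bound the gain of $F$ on $\ell_2^\rho$. The number $\nu_r$ is positive and continuous in $r$. Proposition~\ref{prop:soft} therefore gives a single $\gamma$ such that
\begin{equation}\label{eq:allr}
\norm{\tilde w}_s\le\gamma\norm{F(\tilde w)}_s
\qquad\text{for all }s\in[\rho,R]\text{ and }\tilde w\in\ell_2^s .
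\end{equation}
Let $d$ be finitely supported, let $w=F^{-1}(d)$, and let $r$ be the infimum of those $s\in[\rho,R]$ for which $w\in\ell_2^s$. For each such $s$, \eqref{eq:allr} gives $\norm w_s\le\gamma\norm d_\rho$. By monotone convergence, $w\in\ell_2^r$.

Suppose $r>\rho$. Take $s\in(\rho,r)$, put $q=\rho^2/s^2$, and define
\[
S_T:=\norm w_{s,T}^2,\qquad
b_T:=q^T\norm w_{\rho,T}^2=\sum_{j=0}^Tq^{T-j}s^{-2j}|w_j|^2,\qquad
V_T:=\sum_{k=0}^Tb_k .
\]
Then $b_T\le S_T\le V_T\le S_T/(1-q)$. The signal $F(P_Tw)$ agrees with $d$ up to time $T$, and
\[
\sum_{k>T}s^{-2k}|F(P_Tw)_k|^2\le q^T\norm{F(P_Tw)}_\rho^2\le\beta^2b_T .
\]
Applying~\eqref{eq:allr} to $P_Tw$ yields
\[
S_T\le\gamma^2\norm d_\rho^2+\gamma^2\beta^2b_T .
\]
Since $w\notin\ell_2^s$, we have $S_T\to\infty$. For large $T$, it follows that $S_T\le2\gamma^2\beta^2b_T$, and so
\[
b_T\ge\theta V_T,\qquad\text{where }\theta:=\frac{1-q}{2\gamma^2\beta^2}.
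\]
Thus $V_T=V_{T-1}+b_T\ge(1+\theta)V_{T-1}$ for large $T$. On the other hand,
\[
(1-q)V_T\le S_T\le(r/s)^{2T}\norm w_r^2 .
\]
Comparing growth rates gives $1+\theta\le r^2/s^2$. As $s\uparrow r$, the right-hand side tends to $1$ while $\theta$ tends to a positive number. This contradiction shows that $r=\rho$, so $w\in\ell_2^\rho$.

Finally, let $\bar w$ and $T$ be arbitrary, and take $d=P_TF(\bar w)$. The response $w=F^{-1}(d)$ lies in $\ell_2^\rho$, and it agrees with $\bar w$ up to time $T$ because $F^{-1}$ is causal. Applying~\eqref{eq:soft} to $w$ proves~\eqref{eq:stable} for $\bar w$. \qed

\subsection{Proof of Theorem~\ref{thm:proj}}\label{app:proj}

Under the spectral conditions in (b), the function $1-G(z)=\det(zI-A-BC)/\det(zI-A)$ is finite and nonzero on $|z|=\rho$. Condition~\eqref{eq:projfdi} then says that
\[
g_H(z):=\re\bigl[(1-G(z))^*(1-H(z))\bigr]
\]
is positive on that circle.

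Assume (b). On $\ker E(z)$, the quadratic form of $\Pi_H\otimes I_p$ equals $-2g_H(z)|\upsilon|^2$. After scaling, we obtain a $\rho$-certificate. Neither its margin nor $\nu_\rho$ depends on $p$ or $K$. If $0$ is an interior point of $K$, then $\proj_K$ is the identity near $0$. Theorem~\ref{thm:main} with $\Delta_0=I$ gives~\eqref{eq:stable}, with a gain independent of $p$ and $K$.

For general $K$, let $K_t$ be its closed $t$-neighborhood. This set is convex, has $0$ in its interior, and is symmetric whenever $K$ is. Moreover, $|\proj_{K_t}(y)-\proj_K(y)|\le t$. For fixed $w$ and $T$, let $t\downarrow0$ in~\eqref{eq:stable} to obtain (a).

Now assume (a). Passing from a dual object to a nonlinearity in higher dimension is an idea we take from Kharitenko and Scherer~\cite{KS}, who treat unweighted slope-restricted loops. The choices $K=\{0\}$ and $K=\R$ give the two spectral conditions, since the unforced linear responses must lie in $\ell_2^\rho$.

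Suppose no admissible $H$ satisfies~\eqref{eq:projfdi}. In the space of real continuous functions on $|z|=\rho$, the convex set of all $g_H$ is then disjoint from the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\mu$ on the circle with
\begin{equation}\label{eq:dual}
\int g_H\,d\mu\le0\qquad\text{for every admissible }H.
\end{equation}
Regard the complex space $L^2(\mu)$ as a real Hilbert space with inner product $\langle a,b\rangle=\re\int a^*b\,d\mu$. Define
\[
u_k:=z^k,\qquad y_k:=G(z)z^k,\qquad x_k:=(zI-A)^{-1}Bz^k .
\]
These satisfy $x_{k+1}=Ax_k+Bu_k$ and $y_k=Cx_k$. Taking $H=0$ and $H(z)=z^{j-k}$ in~\eqref{eq:dual} gives
\[
\langle y_k-u_k,u_k\rangle\ge0
\qquad\text{and}\qquad
\langle y_k-u_k,u_k-u_j\rangle\ge0
\qquad\text{for all }j,k\ge0.
\]
Fix $T$ and let $K$ be the convex hull of $\{0,u_0,\dots,u_T\}$. The inequalities say that $u_k=\proj_K(y_k)$ for $k\le T$. In the symmetric case, $H(z)=-z^{j-k}$ is also admissible, and we take $K$ to be the convex hull of $\{\pm u_0,\dots,\pm u_T\}$.

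The vectors $u_k$, $y_k$, and the components of $x_k$, for $k\le T$, span a finite-dimensional real space. Identify it isometrically with $\R^p$. We have constructed an unforced solution on the horizon $T$ with $\norm u_{\rho,T}^2=T+1$, so (a) gives $T+1\le\gamma^2|x_0|^2$. Since $|x_0|$ does not depend on $T$, this fails for large $T$. \qed

\begin{thebibliography}{99}\small

\bibitem{BLPR} R.~Boczar, L.~Lessard, A.~Packard, and B.~Recht. Exponential stability analysis via integral quadratic constraints. arXiv:1706.01337, 2017.

\bibitem{BLR} R.~Boczar, L.~Lessard, and B.~Recht. Exponential convergence bounds using integral quadratic constraints. In \emph{IEEE Conference on Decision and Control}, 2015. arXiv:1503.07222.

\bibitem{BC} S.~Boyd and L.~O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Transactions on Circuits and Systems}, 32(11), 1985.

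\bibitem{CS} J.~Carrasco and P.~Seiler. Conditions for the equivalence between IQC and graph separation stability results. arXiv:1704.04816, 2017.

\bibitem{Chaffey} T.~Chaffey, A.~Kharitenko, F.~Forni, and R.~Sepulchre. A homotopy theorem for incremental stability. arXiv:2412.01580, 2024.

\bibitem{Deimling} K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem{Freeman18} R.~A. Freeman. Noncausal Zames--Falb multipliers for tighter estimates of exponential convergence rates. In \emph{American Control Conference}, 2018.

\bibitem{Freeman22} R.~A. Freeman. On the role of well-posedness in homotopy methods for the stability analysis of nonlinear feedback systems. In \emph{Trends in Nonlinear and Adaptive Control}. Springer, 2022.

\bibitem{HS} B.~Hu and P.~Seiler. Exponential decay rate conditions for uncertain linear systems using integral quadratic constraints. \emph{IEEE Transactions on Automatic Control}, 61(11), 2016.

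\bibitem{KS} A.~Kharitenko and C.~W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.

\bibitem{Khong} S.~Z. Khong. On integral quadratic constraints. \emph{IEEE Transactions on Automatic Control}, 67(3), 2022.

\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26(1), 2016.

\bibitem{MR} A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Transactions on Automatic Control}, 42(6), 1997.

\bibitem{MSE} S.~Michalowsky, C.~Scherer, and C.~Ebenbauer. Robust and structure exploiting optimization algorithms: An integral quadratic constraint approach. arXiv:1905.00279, 2019.

\bibitem{SV} C.~W. Scherer and J.~Veenman. Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions. arXiv:1803.05804, 2018.

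\bibitem{Seiler} P.~Seiler. Stability analysis with dissipation inequalities and integral quadratic constraints. \emph{IEEE Transactions on Automatic Control}, 60(6), 2015.

\bibitem{SZK} L.~Su, D.~Zhao, and S.~Z. Khong. On the exponential convergence of input-output signals of nonlinear feedback systems. arXiv:2206.01945, 2022.

\bibitem{YLG} V.~A. Yakubovich, G.~A. Leonov, and A.~Kh. Gelig. \emph{Stability of Stationary Sets in Control Systems with Discontinuous Nonlinearities}. World Scientific, 2004.

\bibitem{ZSC} J.~Zhang, P.~Seiler, and J.~Carrasco. Noncausal FIR Zames--Falb multiplier search for exponential convergence rate. arXiv:1902.09473, 2019.

\end{thebibliography}
\end{document}
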